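# An 11/2-Approximation Algorithm for Subset k-Node-Connectivity with Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subset $k$-node-connectivity problem, every two terminals of an undirected network must be joined by $k$ openly disjoint paths. For complete graphs with metric costs, we give a deterministic $11/2$-approximation algorithm that works for every $k$ and every terminal set. The previous guarantee, due to Cheriyan and Vetta, was 24 (22 in their journal version). Like theirs, our guarantee holds against the cheapest simple graph with $k$ edge-disjoint paths between every two terminals. We also study spanning subgraphs under metric costs. We show that the worst-case ratio between the minimum costs of $k$-node-connectivity and simple $k$-edge-connectivity tends to exactly 2 as $k\to\infty$.

## 1 Introduction

A network that must survive node failures is harder to design than one that must survive only link failures, and it may cost more. We study both differences in a *metric graph*, that is, a complete graph on a set $V$ of $n$ nodes whose non-negative edge costs $c$ obey the triangle inequality.

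An instance of the *subset $k$-node-connectivity problem* specifies an integer $k$ with $1\le k<n$ and a set $T\subseteq V$ of at least two terminals. A solution is a subgraph with $k$ openly disjoint paths between every two terminals. Let $\mathrm{OPT}$ be the minimum cost of a solution. Let $z$ be the minimum cost of a *simple* subgraph with $k$ edge-disjoint paths between every two terminals. Clearly $z\le \mathrm{OPT}$.

Let $\sigma_v$ be the total cost of the $k$ cheapest edges at $v$, let $\sigma(T)=\sum_{v\in T}\sigma_v$, and let $mst(T)$ be the cost of a minimum spanning tree on $T$. Cheriyan and Vetta [4] compute a solution of cost at most $10\sigma(T)+2k\cdot mst(T)\le 24z$. Their journal version lowers the factor to 22. We know of no better earlier guarantee for general $k$ and $T$. Our main result improves both forms of their bound.

**Theorem 1** *There is a deterministic polynomial-time algorithm for the metric-cost subset $k$-node-connectivity problem whose solution $H$ satisfies*
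$$c(H)\le \tfrac{11}{2}\,z\le\tfrac{11}{2}\,\mathrm{OPT}\qquad\text{and}\qquad c(H)\le 3\sigma(T)+(k+2)\,mst(T).$$

**Remark:** The second bound is asymptotically tight. The Appendix gives instances with $k\to\infty$ on which $\mathrm{OPT}$ is $1-o(1)$ times this bound, and on which each term is a constant fraction of the total. Hence neither coefficient can be reduced by a constant factor while the other is kept.

Now take $T=V$. Let $\rho_k$ be the least number such that $\mathrm{OPT}\le\rho_k z$ in every metric graph with more than $k$ nodes. Cheriyan and Vetta proved that the numbers $\rho_k$ are bounded, which answered a question left open in [2]. We determine their limit.

**Theorem 2** *For every $k$ we have $2-3/k\le\rho_k\le 11/2$. Moreover, $\lim_{k\to\infty}\rho_k=2$.*

**Remark:** Theorem 1 uses only classical results. The upper bound on the limit in Theorem 2 also uses rounding theorems from [7] and from the recent preprint [1], both stated in Section 4. We do not treat non-uniform requirements.

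### Previous work

For arbitrary costs, subset $k$-node-connectivity is hard to approximate within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial-time algorithms [10]. Guarantees polynomial in $k$ appear in [12, 14].

More is known when $T=V$. For metric costs, Khuller and Raghavachari [8] gave a constant guarantee, and Kortsarz and Nutov [11] improved it to $2+(k-1)/n$. Belgi and Nutov [1] obtained 23 for arbitrary costs. These guarantees are relative to node-connectivity optima or relaxations, so they do not by themselves bound $\rho_k$.

We borrow several ideas. From [4] we take the plan of attaching terminals to disjoint *tracks* that follow one tour, the accounting for detours, and the splitting-off lower bound. We assign nodes to tracks by a rule that Ko and Rubenstein [9] used for placing replicated resources: a node takes the colour whose nearest copy is farthest away. The factor 3 in Proposition 3 comes from their argument. The use of a cheapest subgraph of minimum degree $k$ goes back to Cheriyan and Thurimella [3]. In Section 4 we treat small and large sides of node cuts separately, as is done in [1].

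Section 2 collects standard facts and outlines the algorithm. Sections 3 and 4 prove Theorems 1 and 2.

## 2 Preliminaries and an overview of the algorithm

*Splitting off* two edges $us,sv$ replaces them by $uv$. With metric costs this does not increase the cost. We use the following theorem of Lovász [13]. If all degrees of a multigraph are even, then all edges at any given node can be split off in pairs without reducing the edge-connectivity between any two other nodes.

For $U\subseteq T$ with $|U|\ge2$, let $hk(U)$ be the minimum cost of a non-negative vector on the edges inside $U$ that has value at least 2 on every cut of $U$. Then
$$mst(U)\le hk(U)\le 2z/k. \tag{1}$$
The first inequality is standard [6]. For the second, follow [4]: double the edges of a graph attaining $z$, split off the nodes outside $U$, and divide the resulting $2k$-edge-connected multigraph by $k$.

Christofides' algorithm [5] finds a tour of $U$ of cost at most $\frac32hk(U)\le 3z/k$; see [15, 6]. Doubling a minimum spanning tree gives a tour of cost at most $2\,mst(U)$. A tour of two nodes uses their edge twice.

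Our algorithm colours the terminals and some other nodes with $k+1$ colours. It pairs the colours and builds one track on each pair of colour classes. Each terminal is then joined to the nearest node of every colour outside its own track. This gives $k+1$ paths between any two terminals, of which at most one is lost.

We pay for the colouring with $k$ chosen neighbours of each terminal $v$, called its *ports*. Let $R(v)$ be the radius within which $v$ sees all colours. A non-terminal port $w$ is charged at most $3c(v,w)$, including any detour that a track makes to visit it. A terminal port is charged at most $2c(v,w)+R(v)-R(w)$. When two terminals are ports of each other, the radii cancel and their edge is charged only four times in total.

## 3 The algorithm for subset k-connectivity

Suppose that each terminal $v$ is given a set $N_v\subseteq V-\{v\}$ of exactly $k$ ports. We choose these sets in the proof of Theorem 1.

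Call a pair $(v,w)$ with $w\in N_v$ *mutual* if $w\in T$ and $v\in N_w$. Let $c_2$ be the total cost of the edges of mutual pairs, each edge counted once. Let $c_1$ be the sum of $c(v,w)$ over the remaining pairs.

There are $k+1$ colours, and initially no node is coloured. The distance from a node $x$ to a colour is the distance to the nearest node of that colour, or $\infty$ if there is none. A *far colour* of $x$ is a colour that currently maximizes this distance. Colours are never changed once assigned.

**(1) [COLOUR NON-TERMINAL PORTS]**
Process the terminals in any order. For terminal $v$, scan the ports in $N_v-T$ by non-decreasing distance from $v$. The *label* of the current port $w$ is its colour if it has one, and a far colour of $w$ otherwise.

- If a port already accepted in this scan has that colour, *reject* $w$ and all remaining ports in $N_v-T$, and end the scan.
- Otherwise *accept* $w$. If $w$ is uncoloured, colour it with its label and call $v$ its *owner*.

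**(2) [COLOUR THE TERMINALS]**
One at a time, in any order, give each terminal a far colour.

Let $a(x,\gamma)$ denote the final distance from node $x$ to colour $\gamma$, and let $R(x)=\max_\gamma a(x,\gamma)$. For each terminal $v$ and each colour $\gamma$ other than its own, fix an edge from $v$ to a nearest node of colour $\gamma$. These edges are the *spokes* of $v$.

**(3) [PAIR THE COLOURS]**
Partition the colours into $\ell=\lceil (k+1)/2\rceil$ groups. All groups have size two, except for one of size one when $k$ is even. Choose the partition to maximize the total cost of the spokes whose two ends have colours in the same group. This is a weighted matching problem. Let $V_j$ be the set of nodes with colours in group $j$.

**(4) [BUILD THE TRACKS]**
Find a tour $Q$ of $T$ with $c(Q)\le\min\{3z/k,\ 2\,mst(T)\}$. For each $j$, extend $Q$ by a round trip from each terminal to each node of $V_j$ that it owns. Shortcut this closed walk to a tour of $V_j$, and add its edges to $H$. This *track* is a cycle if $|V_j|\ge3$, and a single edge or node otherwise.

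**(5) [ADD SPOKES]**
For each terminal $v$, add to $H$ the spokes of $v$ that lead to tracks not containing $v$. Keep only one copy of each edge.

**Proposition 3** *(i) If at some moment a far colour of $x$ is the colour of a node $y$, then $R(x)\le c(x,y)$.*

*(ii) If $v$ rejects $w$, then $R(v)\le3c(v,w)$.*

*(iii) Every colour is used, and $|R(x)-R(y)|\le c(x,y)$ for all nodes $x,y$.*

**Proof:** In (i), all colours are within distance $c(x,y)$ of $x$ at that moment, and they remain so. Note also that $R(x)\le R(y)+c(x,y)$ for all $x,y$, by the triangle inequality.

For (ii), suppose that the scan stops at $w_0$, whose label is the colour of an accepted port $y$. Then $c(v,y)\le c(v,w_0)\le c(v,w)$. If $w_0$ is uncoloured at that moment, let $x=w_0$. Otherwise let $x$ be whichever of $w_0,y$ was coloured later. By (i), $R(x)\le c(w_0,y)\le 2c(v,w)$. Hence $R(v)\le c(v,x)+R(x)\le3c(v,w)$.

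For (iii), take any terminal $v$. If it rejects a port, then $R(v)$ is finite by (ii). Otherwise all $k+1$ nodes of $N_v\cup\{v\}$ are coloured. Either their colours are distinct, or (i) applies to one of them. In each case every colour is used. So $R$ is finite, and the stated inequality follows. ■

**Proposition 4** *For each terminal $v$, the sum $\sum_\gamma a(v,\gamma)$ is at most the sum of the following charges over its ports $w$:*

- *$c(v,w)$, if $v$ accepts $w$;*
- *$3c(v,w)$, if $v$ rejects $w$;*
- *$2c(v,w)+R(v)-R(w)$, if $w$ is a terminal.*

*In particular, every port $w$ is charged at most $3c(v,w)$.*

**Proof:** For a set $P$ of coloured nodes, define
$$m_P(\gamma)=\min\bigl(\{R(v)\}\cup\{c(v,y): y\in P\text{ has colour }\gamma\}\bigr).$$
Then $a(v,\gamma)\le m_P(\gamma)$. For $P=\emptyset$ we have $\sum_\gamma m_P(\gamma)=(k+1)R(v)$. Distribute this amount by charging $R(v)$ to each node of $N_v\cup\{v\}$.

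Insert into $P$ first the ports accepted by $v$, and then the terminals of $N_v\cup\{v\}$ in the order in which they were coloured. At each insertion, subtract the decrease of $\sum_\gamma m_P(\gamma)$ from the charge of the inserted node. Thus the total charge always equals $\sum_\gamma m_P(\gamma)$.

If $w$ has colour $\gamma$ and $P$ is the set just before its insertion, the decrease is at least $m_P(\gamma)-c(v,w)$. So the final charge of $w$ is at most
$$R(v)+c(v,w)-m_P(\gamma). \tag{2}$$

A rejected port keeps its charge $R(v)\le3c(v,w)$. The accepted ports have distinct colours, so for them $m_P(\gamma)=R(v)$ and (2) equals $c(v,w)$.

For a terminal $w$, we claim that $m_P(\gamma)\ge R(w)-c(v,w)$. If $m_P(\gamma)=R(v)$, this is Proposition 3(iii). Otherwise $m_P(\gamma)=c(v,y)$ for a node $y$ that received colour $\gamma$ before $w$ did. Proposition 3(i) then gives
$$R(w)\le c(w,y)\le c(v,w)+m_P(\gamma).$$
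This proves the claim, so (2) is at most $2c(v,w)+R(v)-R(w)$. For $w=v$ this bound is zero, so only the ports need to be charged. The last assertion follows from Proposition 3(iii). ■

**Proposition 5** *The graph $H$ has cost at most*
$$\frac{(3k+2)\,c_1+4k\,c_2}{k+1}+\frac{k+2}{2}\,c(Q).$$

**Proof:** Let $D=\sum_{v\in T}\sum_\gamma a(v,\gamma)$ be the total cost of the spokes. Let $W$ be the sum of the distances from the coloured non-terminals to their owners, so that $W\le c_1$.

Sum Proposition 4 over the terminals. The two charges for an edge $vw$ of a mutual pair add up to $4c(v,w)$. A port $w$ owned by $v$ is accepted by $v$, so its charge leaves room for another $2c(v,w)$. Hence
$$D+2W\le3c_1+4c_2.$$

A uniformly random partition in step (3) pairs any two given colours with probability at least $1/(k+1)$. So for the best partition, step (5) costs at most $kD/(k+1)$. Step (4) costs at most $\ell\,c(Q)+2W$, and $\ell\le(k+2)/2$. Finally,
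$$\frac{kD}{k+1}+2W=\frac{k(D+2W)+2W}{k+1}\le\frac{(3k+2)c_1+4kc_2}{k+1}.\qquad ■$$

**Proposition 6** *Any two terminals $u,v$ are joined by $k$ openly disjoint paths in $H$.*

**Proof:** Let $H_j$ consist of track $j$, the nodes $u,v$, and the spokes from $u$ and $v$ to $V_j$ added in step (5). This graph is connected, so it contains a $u,v$-path.

Suppose that group $j$ has two colours and $V_j\ne\{u,v\}$. Each of $u,v$ either lies on the track or has two neighbours on it. The track is a cycle, or else it is an edge that forms a triangle with $u$ or $v$. So $H_j$ is 2-node-connected and contains two openly disjoint $u,v$-paths.

Paths from different graphs $H_j$ have no common inner node. They are therefore distinct unless both equal the edge $uv$. That edge belongs to $H_j$ only if $V_j$ contains $u$ or $v$.

If $u$ and $v$ lie on different tracks, we have found $k+1$ paths, with at most one repetition. If they lie on the same track, there is no repetition, and we lose a path only when that track has node set $\{u,v\}$. In both cases at least $k$ paths remain. ■

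**Proof of Theorem 1:** We compute several solutions and return the cheapest.

First run the algorithm with $N_v$ equal to the $k$ nearest neighbours of $v$. Then $c_1+2c_2=\sigma(T)$, so Proposition 5 gives cost at most $3\sigma(T)+(k+2)mst(T)$.

Next compute a cheapest simple graph $F$ in which every terminal has degree at least $k$. Its complement is a maximum-cost simple $b$-matching, so this takes polynomial time. Clearly $c(F)\le z$. Run the algorithm with $N_v$ equal to any $k$ neighbours of $v$ in $F$. Then $c_1+c_2\le c(F)$. For $k\ge3$, Proposition 5 gives cost at most
$$\frac{4k}{k+1}\,z+\frac{k+2}{2}\cdot\frac{3z}{k}=\Bigl(\frac{11}{2}-\frac4{k+1}+\frac3k\Bigr)z\le\frac{11}{2}\,z.$$

For $k\le 2$ we include one more candidate. If $k=1$, a minimum spanning tree on $T$ costs at most $2z$ by (1). If $k=2$ and $|T|\ge3$, the tour $Q$ costs at most $3z/2$. If $k=2$ and $|T|=2$, the cheapest triangle containing $T$ costs at most $z$, because one of any two edge-disjoint paths between the terminals in a simple graph has an inner node. ■

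## 4 The construction for spanning subgraphs

This section proves Theorem 2, so $T=V$. We use the following two results.

**(HKZ)** [7, Theorem 1.3] For every node set $U$ with $|U|\ge2$ and every positive integer $p$, there is a $p$-edge-connected multigraph on $U$ of cost at most $(1+10/p)\cdot\frac p2\,hk(U)$.

**(BN)** [1, Theorem 1, relative to the standard LP] Let $c'$ be arbitrary non-negative costs on the edge set $E$ of the complete graph on $V$, where $n>k$. For disjoint node sets $A,B$, let $x(A,B)$ be the sum of $x_e$ over the edges between them. Suppose that $x\in[0,1]^E$ satisfies $x(A,B)\ge k-|Z|$ for every partition $(A,Z,B)$ of $V$ with $A,B\neq\emptyset$. Then some $k$-node-connected spanning subgraph has $c'$-cost at most $23\sum_e c'_ex_e$.

Fix an integer $L\ge2$. Put $m=27L^2$ and $\Lambda=m+m^2+\dots+m^L$, and fix an even integer $p\ge(L^2+1)\Lambda$. We assume that $k$ is large in terms of $L$ and $p$. The notation $O(\cdot)$ hides absolute constants. The notation $o(1)$ refers to $k\to\infty$ with $L,p$ fixed, uniformly over all metric graphs.

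Let $F$ be a simple $k$-edge-connected spanning subgraph of cost $z$, and let $f_v$ be the cost of its edges at $v$. Then $\sum_vf_v=2z$. Any two nodes are joined by $k$ edge-disjoint paths in $F$, so all distances are at most $z/k$.

Colour $V$ by step (2) of Section 3. Proposition 4, with the nearest neighbours as ports, gives
$$\sum_\gamma a(v,\gamma)\le3\sigma_v\le3f_v\qquad(v\in V). \tag{3}$$

In a graph on $V$, let $N(A)$ be the set of nodes outside $A$ that have a neighbour in $A$. Call $A$ *deficient* if $1\le|A|\le L$, $|N(A)|<k$, and $A\cup N(A)\ne V$. A node of degree at least $\min\{k+L,n-1\}$ lies in no deficient set.

Start with $H=F$. We add highly connected analogues of tracks, at a cost of about $z$. All further edges will be cheap.

**(1) [GROUP THE COLOURS]**
Partition the $k+1$ colours into groups of size $p$ and fewer than $p$ groups of size one. Let $p_j$ be the size of group $j$, and let $V_j$ be its set of nodes.

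For $v\in V_j$, let $X_v$ consist of $v$ and a nearest node of each other colour in the group. Let $b_v=\max_{x\in X_v}c(v,x)$. A random partition puts two given colours together with probability at most $p/k$. So by (3) we can choose the partition with $\sum_vb_v\le6pz/k$.

**(2) [BUILD ONE BUNDLE PER GROUP]**
Add to $H$ a graph on each $V_j$, called a *bundle*. If $p_j=1$, use the edges of a tour of cost at most $3z/k$. If $p_j=p$, proceed as follows.

(a) Scan $V_j$ by non-decreasing $b_v$. Declare $X_v$ a *hub*, with leader $v$, if it is disjoint from all earlier hubs. Make each hub a clique.

(b) If $v\in V_j$ lies in no hub, then $X_v$ meets a hub $X_u$ with $b_u\le b_v$. Join $v$ to all nodes of that hub.

(c) If there are at least two hubs, take a cheapest loopless $p$-regular $p$-edge-connected multigraph on their leaders. At each leader $u$, move the $p$ edge ends to the $p$ nodes of $X_u$ by an independent, uniformly random bijection. Add the resulting perfect matching of the hub nodes. Call the partner of a node its *mate*.

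**(3) [REPAIR SMALL SETS]**
Add a cheapest set of edges after which $H$ has no deficient set.

**(4) [COMPLETE THE GRAPH]**
Add a cheapest set of edges that makes $H$ $k$-node-connected.

**Proposition 7** *The bundles exist and have total cost at most $(1+12/p+o(1))z$. Deleting fewer than $p_j$ nodes from bundle $j$ leaves it connected.*

**Proof:** Let $U$ be the set of leaders in step (2c). Take the multigraph given by (HKZ), and make all degrees even by adding a subset of a minimum spanning tree on $U$. By (1), the cost is at most $(p/2+6)hk(U)\le(p+12)z/k$.

We reduce the degrees by splitting off, in the spirit of [2]. For each $u\in U$ in turn, attach a copy $u'$ of $u$ by $p$ parallel edges of cost zero. Split off $u$ by Lovász's theorem, delete loops, and rename $u'$ as $u$. This preserves even degrees and $p$-edge-connectivity, and leaves $u$ with degree $p$. It increases neither the cost nor any other degree. So the multigraph in (2c) exists and costs at most $(p+12)z/k$. There are at most $(k+1)/p$ such multigraphs.

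At a hub $X_u$, the clique and the moved edge ends cost $O(p^2)b_u$. Step (2b) costs at most $3pb_v$ for node $v$. These terms total $O(p^3z/k)$. The groups of size one cost at most $3pz/k$. This proves the cost bound.

The connectivity claim is trivial for $p_j=1$. Otherwise delete fewer than $p$ nodes. Every hub remains a non-empty clique. Fewer than $p$ matching edges are lost, so the hubs remain connected to each other. Every other surviving node keeps a neighbour in a hub. ■

**Proposition 8** *The expected cost of step (3) is at most $(O(1/L)+o(1))z$.*

**Proof:** We exhibit a suitable set of edges.

**Case 1: at least $\sqrt k$ colours are used exactly once.** For each such colour $\gamma$ we have $c(u,v)\le a(u,\gamma)+a(v,\gamma)$. Averaging and using (3) gives
$$c(u,v)\le3(f_u+f_v)/\sqrt k\qquad\text{for all }u,v.$$
Let each node of $F$-degree below $k+L$ choose $L$ of its non-neighbours in $F$ uniformly at random, or all of them if there are fewer. Add the corresponding edges. Every degree is now at least $\min\{k+L,n-1\}$, so no set is deficient.

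Every node has fewer than $n-k$ non-neighbours, and every choosing node has at least $n-k-L$. Hence each node is chosen at most $2L$ times in expectation. This is immediate if $n-k\le2L$, and otherwise follows from $(n-k)L/(n-k-L)\le2L$. The expected cost is therefore $O(Lz/\sqrt k)$.

**Case 2: fewer than $\sqrt k$ colours are used exactly once.** Then $n\ge2k-\sqrt k>k+L$. Let $B(v,r)$ be the set of nodes within distance $r$ of $v$. Let $r_v$ be the least $r$ with $|B(v,r)|>k+L$. Note that $|r_u-r_v|\le c(u,v)$.

We can raise the degree of $v$ to at least $k+L$ at cost at most $Lr_v$. Call this *boosting* $v$. Call $v$ *thin* if $f_v<L^2r_v$. Boosting all nodes that are not thin costs at most $2z/L$. We show that only a few thin nodes need boosting.

*Clusters.* Choose a maximal set $C$ of thin nodes whose balls $B(u,r_u/8)$ are pairwise disjoint. A thin node $u$ has fewer than $8L^2$ $F$-neighbours outside this ball, so the ball has at least $k-8L^2$ nodes.

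Take distinct $u,u'\in C$ with $r_{u'}\le r_u$. Their two balls contain more than $k+L$ nodes, all within distance $c(u,u')+r_u/8$ of $u$. Hence $c(u,u')\ge\frac78r_u$. Comparing with a tour of $C$ gives
$$\sum_{u\in C}r_u\le\frac87\cdot\frac{3z}{k}\le\frac{4z}{k}. \tag{4}$$
This bound also holds when $|C|\le1$, since all distances are at most $z/k$.

The *clusters* $K_u=B(u,r_u/3)$, for $u\in C$, are pairwise disjoint and have at most $k+L$ nodes each. By maximality, every thin node $v$ has some $u\in C$ with $c(u,v)\le(r_u+r_v)/8$. Since $r_v\le r_u+c(u,v)$, we get $c(u,v)\le2r_u/7$ and $r_v\le9r_u/7$.

Thus $v\in K_u$, and the nodes outside $K_u$ are at distance more than $r_u/21\ge r_v/27$ from $v$. Consequently,
$$\text{each thin node has fewer than $m$ $F$-neighbours outside its cluster.} \tag{5}$$

*Hubs inside a cluster.* Fix $u\in C$. Call a colour *good* if all of the following hold:

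- it occurs at least twice in $V$;
- it occurs in $B(u,r_u/8)$;
- it occurs only once among the nodes at distance less than $r_u$ from $u$.

Fewer than $\sqrt k$ colours fail the first condition. By (3), fewer than $24L^2$ fail the second. At most $k+L$ nodes are at distance less than $r_u$ from $u$, so at most $24L^2+L$ colours are repeated among them. Hence only $o(k)$ colours are not good.

Consider a group $j$ of $p$ good colours, and let $Y=V_j\cap K_u$. Then $|Y|=p$ and $Y\subseteq B(u,r_u/8)$. Each node of $V_j-Y$ is at distance at least $7r_u/8$ from every node of $Y$.

So for $v\in Y$ we have $X_v=Y$ and $b_v\le r_u/4$. In contrast, any $w\in V_j-Y$ for which $X_w$ meets $Y$ has $b_w\ge7r_u/8$. Step (2a) therefore makes $Y$ a hub. Call it a *good hub* of $u$. The good hubs cover all but $o(k)$ nodes of $K_u$. Boost the thin nodes of $K_u$ that they miss.

If $Y$ is the only hub of its bundle, then all nodes of $V_j-Y$ are joined to all of $Y$. There are at least $p$ such nodes, and they lie outside $K_u$. By (5), each thin node of $Y$ then has degree at least $k-m+p\ge k+L$.

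Otherwise every node of $Y$ has a mate outside $K_u$. Let $S_u$ be the set of thin nodes in good hubs of this second kind. This set does not depend on the random bijections, and its nodes have distinct mates.

*Short cycles.* Define a digraph on $S_u$ with an arc $v\to w$ whenever the mate of $w$ is an $F$-neighbour of $v$. Boost every node that lies on a directed cycle of length at most $L$, counting loops as cycles.

We bound the probability that a given $v\in S_u$ is boosted. Condition on the bijections at all hubs other than the good hubs of $u$. Each bundle contains at most one good hub $Y$ of $u$. So the set of mates of $Y$ is now fixed, and it is matched to $Y$ uniformly at random, independently for different $Y$.

Explore the digraph from $v$ to depth $L$. To find the arcs leaving a node, examine its $F$-neighbours that belong to these sets of mates, and reveal their partners if not yet known. By (5), at most $\Lambda$ partners are revealed. Each has conditional probability at most $1/(p-\Lambda)$ of being $v$. So $v$ lies on a short cycle with probability at most $\Lambda/(p-\Lambda)\le1/L^2$.

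By (4), the expected cost of all boosts is at most
$$\frac{2z}{L}+\sum_{u\in C}\Bigl(o(k)+\frac{k+L}{L^2}\Bigr)\cdot L\cdot\frac{9r_u}{7}\le\bigl(O(1/L)+o(1)\bigr)z.$$

*No deficient set remains.* Suppose that $A$ is deficient after the boosts. Its nodes have degree below $k+L$, so they all lie in $\bigcup_uS_u$. If $A$ met two clusters, then (5) would give $|A\cup N(A)|\ge2(k-m)>k+L$, which is impossible. So $A\subseteq S_u$ for a single $u$.

For $A'\subseteq A$, let $N'(A')$ be the set of nodes outside $A'$ that are $F$-neighbours or mates of nodes in $A'$. Since $|N'(A)|<k$, we can choose a minimal non-empty $A'\subseteq A$ with $|N'(A')|<k$. As $F$ has minimum degree at least $k$, we have $|A'|\ge2$.

Suppose that the mate $y$ of some $w\in A'$ has no $F$-neighbour in $A'$. Since $y\notin K_u$, we have $y\in N'(A')$. Also
$$N'(A'-\{w\})\subseteq\bigl(N'(A')-\{y\}\bigr)\cup\{w\},$$
which contradicts minimality. Hence every node of $A'$ has an incoming arc from $A'$. So $A'$ contains a directed cycle of length at most $L$. The nodes of that cycle were boosted, a contradiction. ■

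**Proposition 9** *Step (4) costs at most $138z/L$.*

**Proof:** Let $H$ be the graph after step (3). On its edges put $c'_e=0$ and $x_e=1$. On every other edge put $c'_e=c_e$, and let $x_e$ be $1/L$ times the number of ends of $e$ for which $e$ is a spoke. Then $x\in[0,1]^E$, and $\sum_ec'_ex_e\le6z/L$ by (3). It remains to verify the inequalities in (BN).

Suppose that one fails, and choose a violating partition $(A,Z,B)$ with $|Z|$ maximum. As in [1], no edge of $H$ joins $A$ to $B$. Indeed, such an edge would force $|Z|\le k-2$, so one of $A,B$ would have at least two nodes. Moving the end of the edge on that side into $Z$ would lower $x(A,B)$ by at least one and preserve the violation.

Since $|Z|<k$ and $H$ has no deficient set, both $A$ and $B$ have more than $L$ nodes.

Consider a group $j$ with $|Z\cap V_j|<p_j$. By Proposition 7, $V_j-Z$ lies entirely in $A$ or entirely in $B$. Each node on the opposite side has spokes to $p_j$ distinct nodes of $V_j$. At least $p_j-|Z\cap V_j|$ of these spokes join $A$ to $B$. Summing over these nodes and groups gives
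$$x(A,B)\ge\sum_j\bigl(p_j-|Z\cap V_j|\bigr)=k+1-|Z|,$$
a contradiction. ■

**Proof of Theorem 2:** Theorem 1 gives $\rho_k\le11/2$, and the Appendix shows that $\rho_k\ge2-3/k$. By Propositions 7–9, the construction gives a $k$-node-connected spanning subgraph of expected cost at most
$$z+(1+12/p)z+\bigl(O(1/L)+o(1)\bigr)z.$$
Since $p\ge L$, we get $\limsup_k\rho_k\le2+O(1/L)$. As $L$ was arbitrary, $\rho_k\to2$. ■

## Appendix: Examples for the claims in Section 1

**The lower bound on $\rho_k$.** We may assume $k\ge2$. On the real line, place a set $A$ of $k+1$ nodes at 0, two nodes $y,y'$ at 1, and a set $B$ of $k+1$ nodes at 2.

Take cliques on $A$, $B$ and $\{y,y'\}$. Join $y$ to $\lceil k/2\rceil$ nodes of $A$ and $\lfloor k/2\rfloor$ nodes of $B$. Do the same for $y'$ with the two numbers exchanged. This simple graph costs $2k$. It is $k$-edge-connected: a cut that splits $A$ or $B$ contains at least $k$ clique edges, and the remaining cuts are checked directly.

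In a $k$-node-connected spanning subgraph, each of $y,y'$ has at least $k-1$ edges of cost 1. At least $k-2$ openly disjoint paths from a node of $A$ to a node of $B$ avoid $y$ and $y'$, and each contains an edge of cost 2. Hence $\mathrm{OPT}\ge4k-6$ and $\rho_k\ge2-3/k$.

**Tightness of the second bound in Theorem 1.** Let $k\ge3$. Take a path on the terminals $1,\dots,k$ with edges of length 6. Attach $k$ non-terminal leaves to each terminal by edges of length 1, and let $c$ be the metric of this tree. Then $\sigma(T)=k^2$ and $mst(T)=6(k-1)$.

Let $G_i$ consist of terminal $i$ and its leaves. An edge with ends in $G_i$ and $G_j$ has a *path cost* $6|i-j|$, plus a *leaf cost* equal to the number of its ends that are leaves.

In any solution, fix $k$ openly disjoint paths from terminal 1 to terminal $k$, and call them *main* paths. Their total path cost is at least $6k(k-1)$.

For each $i$ with $1<i<k$, take $k$ openly disjoint paths from $i$ to 1. At least $k-2$ of them start with an edge on no main path. Follow each of these until it first reaches a node, other than $i$, that lies on a main path or outside $G_i$. The last edge traversed is on no main path. There are two possibilities.

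- The node reached is a leaf in $G_i$. It has degree at least 3, so it accounts for leaf cost at least 3. Each leaf arises at most once in this way.
- The last edge leaves $G_i$. It has path cost at least 6, and it arises at most twice, once from each end.

Therefore
$$\mathrm{OPT}\ge6k(k-1)+3(k-2)^2=(1-o(1))\bigl(3\sigma(T)+(k+2)\,mst(T)\bigr).$$
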